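# Representing parentally displayed trees by displayed trees of binary phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic network contains two families of trees. Its displayed trees underlie the softwired parsimony problem (SPS). Its parentally displayed trees also account for allopolyploidy and incomplete lineage sorting, and underlie the parental parsimony problem (PPS). Frohn recently approached the PPS on semi-simplex networks through the SPS on a larger network built from the given character. We ask how large such auxiliary networks must be if they are built before the data are seen. For single characters, one network of polynomial size reproduces all parental scores of any binary network. For alignments, one network can require exponential size. More precisely, $k\le n$ networks of size $(k+1)^{\Theta(n/k)}$ are sufficient, and in the worst case necessary, to display exactly the parentally displayed trees of a binary, tree-child network on $n$ taxa. Hence, polynomial size is possible if and only if linearly many networks are allowed. The lower bound needs no complexity assumption and holds even if only the optimal scores of alignments have to be reproduced.

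## 1. Introduction

Parsimony methods compare evolutionary histories by the number of mutations they need to explain molecular data. Let $\Gamma$ be a set of $n\ge3$ *taxa* and, for $p\geq 1$, let $S_p=\{0,\dots,p\}$ be a set of *states*. A *character* is a map $C:\Gamma\to S_p$, and it is *binary* if $p=1$. The *parsimony score* of $C$ on a phylogenetic tree is the least number of edges whose ends differ in state, over all extensions of $C$ to the vertices of the tree. An *alignment* is a finite sequence of characters, and its score on a tree is the sum of their scores.

To score a phylogenetic network $N$, one minimizes over trees inside $N$. The *Softwired Parsimony Problem* (SPS) uses the *displayed* trees, in which all lineages passing through a hybridization follow the same parent [5]. The *Parental Parsimony Problem* (PPS) of van Iersel et al. [11] uses the *parentally displayed* trees, in which these lineages may follow different parents [10, 17]. For example, let $N$ have one hybridization, whose parents carry the leaves $a$ and $b$ and whose child carries the leaves $z$ and $z'$. The tree $((a,z),(b,z'))$ is parentally displayed but not displayed. The character with $C(a)=C(z)=0$ and $C(b)=C(z')=1$ has parental score one and softwired score two. The two scores can be far apart even on level-1 networks, i.e., networks whose cycles are disjoint [4].

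It is useful to translate the parental model into the softwired one, for which more tools exist [5, 14]. One translation unfolds $N$ into a multilabeled tree [9, 10], which can have exponential size. Frohn [7] avoids this growth with a *reticulation graph extension* of linear size. That extension depends on the character, and it is defined only for tree-child networks in which no hybridization lies below another. This suggests a question which, to the best of our knowledge, has not been asked: *can the parentally displayed trees of an arbitrary network be obtained as the displayed trees of a few small networks?*

Earlier size bounds concern networks that display *at least* a given set of trees [2, 16]. These bounds are polynomial, because $O(n\log n)$ hybridizations suffice to display every tree [2]. In our setting every additional tree is harmful, since it may have a lower score than the trees we want. This requirement changes the answer.

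After the preliminaries in Section 2, we review the two known translations in Section 3. In Section 4 we construct, for every binary network, one polynomial-size network that reproduces the parental score of every character. We also construct $n$ polynomial-size networks that together display exactly its parentally displayed trees. In Section 5 we prove lower bounds and determine the trade-off between the number of networks and their size for tree-child inputs. Section 6 concludes with open questions.

## 2. Preliminaries

A *taxon graph* $G$ is a directed acyclic graph with out-degrees at most two, whose sinks are distinct taxa and whose vertices are all reachable from a *root*. A *root path* is a directed path starting in the root. We write $G[v]$ for the taxon graph formed by the directed paths starting in $v$.

A *(binary phylogenetic) network* $N$ of $\Gamma$ is a taxon graph without parallel edges and with sink set $\Gamma$. Its root has out-degree two, and every other vertex is a *tree vertex*, a *reticulation vertex* or a *leaf*, with in- and out-degrees $(1,2)$, $(2,1)$ and $(1,0)$, respectively. Its *size* is $|N|=|V(N)|$. If $N$ has $\tau$ vertices of out-degree two and $h$ reticulation vertices, then counting edges gives $\tau=n-1+h$ and $|N|=2\tau+1$.

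A network is *tree-child* if every internal vertex has a child that is not a reticulation vertex. We denote the class of these networks by $\mathcal N$. They satisfy $h\le n-1$ [3], so $|N|\le4n-3$ and $|E(N)|\le5n$. The *reticulation depth* is the largest number of reticulation vertices on a directed path, and networks of reticulation depth one are *semi-simplex*.

Phylogenetic trees are rooted and binary unless stated otherwise. The *shape* of a rooted tree with taxa as leaves is obtained by removing its *stem*, the path above the first branching vertex, and suppressing all vertices of out-degree one. An *embedding* in a taxon graph $G$ is a union of root paths ending in taxa in which no vertex has in-degree greater than one. We say that $G$ *embeds* the shape of the embedding. The embedded trees with leaf set $\Gamma$ are the *displayed* trees, and they form the set $\mathcal T(G)$. A missing sink $x$ can be added to an embedding by taking a root path to $x$ and keeping the part after its last vertex in the embedding. Hence, every tree embedded in a network is a restriction of a displayed tree.

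The tree $\mathrm{MUL}(N)$ has the root paths of $N$ as vertices, and the children of a path are its extensions by one edge. A *routing* $R$ of $Y\subseteq\Gamma$ selects a root path $R_x$ ending in $x$ for each $x\in Y$. The prefixes of these paths form a subtree of $\mathrm{MUL}(N)$. We denote its shape by $T_R$ and say that $N$ *parentally embeds* $T_R$. For $Y=\Gamma$ we obtain the *parentally displayed* trees, which form the set $\mathcal P(N)$. Notice that routings of disjoint sets of taxa can always be combined and extended to a routing of $\Gamma$.

For a character or an alignment $\mathcal A$, let $\mathrm{OPT}_{\rm softwired}(N,\mathcal A)$ and $\mathrm{OPT}_{\rm parental}(N,\mathcal A)$ be its minimum scores over $\mathcal T(N)$ and $\mathcal P(N)$, respectively. As in [13], all characters of an alignment are scored on the same tree. Networks $M_1,\dots,M_k$ of $\Gamma$ form an *exact representation* of $N$ if
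$$\mathcal T(M_1)\cup\dots\cup\mathcal T(M_k)=\mathcal P(N).$$
They form a *score representation* of $N$ if, for every alignment $\mathcal A$ of binary characters,
$$\min_j\mathrm{OPT}_{\rm softwired}(M_j,\mathcal A)=\mathrm{OPT}_{\rm parental}(N,\mathcal A).$$
The networks $M_j$ need not be tree-child or resemble $N$.

**Problem 1.** For $1\le k\le n$, determine the least integer $\sigma(n,k)$ such that every $N\in\mathcal N$ on $n$ taxa has an exact representation by $k$ networks of size at most $\sigma(n,k)$. Determine also the corresponding integer $\sigma^*(n,k)$ for score representations.

Clearly $\sigma^*(n,k)\le\sigma(n,k)$. We close this section with two elementary lemmas.

**Lemma 1.** *Let $G$ be a taxon graph with sink set $\Gamma$ and $\tau$ vertices of out-degree two. Then a network $M$ with $\mathcal T(M)=\mathcal T(G)$ and $|M|\le2\tau+1$ can be computed in polynomial time.*

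*Proof.* For each vertex $v$ of in-degree $d\ge2$, merge the incoming edges two at a time through $d-1$ new reticulation vertices, the last of which becomes the only parent of $v$. Then, as long as possible, suppress a vertex of in- and out-degree one, delete one of two parallel edges, or delete a root of out-degree one. No step changes the embedded trees or increases $\tau$, and the result is a network. ∎

**Lemma 2.** *If $M_1,\dots,M_k$ form a score representation of $N$, then $\bigcup_j\mathcal T(M_j)$ and $\mathcal P(N)$ give the same set of unrooted trees.*

*Proof.* For an unrooted binary tree $T$ of $\Gamma$, let $\mathcal A_T$ contain one binary character for each of its $2n-3$ edges, indicating the bipartition of $\Gamma$ induced by that edge. Such a character has score at least one on any tree, with equality exactly if that tree induces the same bipartition. An unrooted tree is determined by its bipartitions [15]. Hence, a set of trees has minimum score $2n-3$ for $\mathcal A_T$ if and only if it contains a rooting of $T$. ∎

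## 3. A review of the known translations from parental to softwired parsimony

Let $N$ have reticulation depth $d$. Then at most $2^d$ root paths end in any vertex. Identifying the leaves of $\mathrm{MUL}(N)$ that carry the same taxon and applying Lemma 1 gives an exact representation by one network of size at most $2^d|N|$. Huber and Moulton [9] show how to fold a multilabeled tree into a small network. However, folding preserves the unfolding rather than the displayed trees, so it does not shrink this representation.

For semi-simplex $N\in\mathcal N$, Frohn [7] constructs a reticulation graph extension $N^+$ by doubling reticulation vertices. The taxa below a doubled vertex are divided between its two copies. Proposition 4 of [7] states that
$$\mathrm{OPT}_{\rm softwired}(N^+,C)\le\mathrm{OPT}_{\rm parental}(N,C)$$
for a suitable division. The division depends on $C$ and, if $C$ is not binary, on an optimal solution to the PPS. The article uses this inequality in the design of an approximation algorithm, and leaves both alignments and networks of larger reticulation depth for future work. We take from it the idea of replacing $\mathrm{MUL}(N)$ by a small softwired instance. Our proofs do not depend on its results.

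## 4. Small representations of binary phylogenetic networks

### 4.1. One network of polynomial size for all single characters

The lineage functions of van Iersel et al. [11] rest on the observation that one lineage per state is enough at every vertex. This suggests that we may stop unfolding $N$ as soon as $p+1$ lineages are available.

Call $v\in V(N)$ *saturated* if at least $p+1$ root paths end in $v$. The root is not saturated, and descendants of saturated vertices are saturated. A *frontier path* is a root path whose last vertex is its only saturated vertex. We construct a network $N^{(p)}$ as follows:

1. Take the subtree $T_{\rm top}$ of $\mathrm{MUL}(N)$ formed by the frontier paths and the root paths without saturated vertices.
2. Below each frontier path, ending in $v$ say, attach a subtree of $\mathrm{MUL}(N[v])$ given by one arbitrary routing of the taxa of $N[v]$.
3. Identify leaves that carry the same taxon and apply Lemma 1.

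**Theorem 1.** *For every binary network $N$, the network $N^{(p)}$ has size at most $4pn|N|$ and can be computed in time polynomial in $p$ and $|N|$. Moreover, $\mathcal T(N^{(p)})\subseteq\mathcal P(N)$, and every character $C:\Gamma\to S_p$ satisfies*
$$\mathrm{OPT}_{\rm softwired}(N^{(p)},C)=\mathrm{OPT}_{\rm parental}(N,C).$$

*Proof.* At most $p$ root paths end in an unsaturated vertex. Hence, at most $2p$ frontier paths end in a saturated vertex, and each contributes at most $n-1$ branching vertices in step 2. Lemma 1 gives the bounds on size and time. The displayed trees of $N^{(p)}$ arise by selecting one copy of each taxon in a subtree of $\mathrm{MUL}(N)$. This proves the inclusion and the inequality "$\ge$".

For the converse, let $R$ be a routing of an optimal tree. Transfer an optimal extension of $C$ to the corresponding subtree of $\mathrm{MUL}(N)$, and let every other vertex of $\mathrm{MUL}(N)$ inherit the state of its parent. This labeling has $\mathrm{OPT}_{\rm parental}(N,C)$ changes of state. Call a change *deep* if its edge is not in $T_{\rm top}$, i.e., if the tail of the edge ends in a saturated vertex.

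We process the deep changes one at a time and modify only the labeling of $T_{\rm top}$. Consider a deep change to state $s$ whose tail ends in $v$. Choose a saturated vertex $v_0$ without saturated parents from which $v$ is reachable. All root paths ending in $v_0$ are frontier paths, and there are at least $p+1$ of them. If none has state $s$, then two have the same state, and we relabel one of these two by $s$.

Frontier paths are leaves of $T_{\rm top}$, so each step adds at most one change to $T_{\rm top}$. Furthermore, the set of states on the frontier paths ending in any fixed vertex never shrinks. After all steps, give each tree attached in step 2 the state of its frontier path. The resulting labeling has at most $\mathrm{OPT}_{\rm parental}(N,C)$ changes. It remains to find a copy of each taxon $x$ with state $C(x)$.

**Case 1:** $x$ is not saturated. Then $R_x$ lies in $T_{\rm top}$ and has kept its state.

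**Case 2:** $x$ is saturated and no deep change lies along $R_x$. Then the frontier prefix of $R_x$ originally had state $C(x)$. Some frontier path with the same last vertex still has this state, and the tree attached to it contains a copy of $x$.

**Case 3:** A deep change lies along $R_x$. The last one is a change to $C(x)$. From the time it is processed, some frontier path ending in an ancestor of $x$ has state $C(x)$, and the tree attached to it contains a copy of $x$.

Selecting these copies gives a displayed tree of $N^{(p)}$ with score at most $\mathrm{OPT}_{\rm parental}(N,C)$. ∎

A character uses at most $n$ states. Thus, the network $N^{(n-1)}$, of size at most $4n^2|N|$, serves all alphabets at once.

### 4.2. Exact representations by lifts

Huber et al. [10] interpret $\mathrm{MUL}(N)$ as a universal cover of $N$. We use covers of small degree, built as in the theory of voltage graphs [8]. Such a cover remembers only a hash value of each root path. As in fingerprinting [12] and color-coding [1], it suffices that the few objects used by one solution receive distinct values.

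Let $g:E(N)\to\mathbb Z_m$ and write $g(P)$ for the sum of $g$ over the edges of a path $P$. Define a taxon graph $G_g$ whose vertices are the taxa and the pairs $(v,g(P))$, where $P$ is a root path ending in an internal vertex $v$. For each edge $(u,v)$ of $N$, join every vertex $(u,i)$ to $(v,i+g(u,v))$ if $v$ is internal, and to $v$ if $v$ is a taxon. Lemma 1 turns $G_g$ into a network $N_g$ with $|N_g|\le m|N|$, which we call a *lift* of $N$.

We say that $g$ *separates* a routing $R$ if $g(P)\ne g(P')$ whenever $P$ and $P'$ are distinct prefixes of paths of $R$ that end in the same vertex.

**Lemma 3.** *We have $\mathcal T(N_g)\subseteq\mathcal P(N)$. If $g$ separates a routing $R$ of $\Gamma$, then $T_R\in\mathcal T(N_g)$.*

*Proof.* Forgetting second coordinates is a bijection from the root paths of $G_g$ to those of $N$, and it respects prefixes. Each vertex of an embedding in $G_g$ is the end of exactly one root path within the embedding. Hence, the embedding is isomorphic to the subtree of $\mathrm{MUL}(N)$ formed by the projections of these paths.

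Conversely, map each prefix of a path of $R$ to the end of the corresponding root path of $G_g$. If $g$ separates $R$, then this map is injective. It therefore carries the subtree of $R$ onto an embedding with the same shape. ∎

**Proposition 1.** *For every binary network $N$, an exact representation by $O(n^2|N|^2)$ networks of size $O(n^2|N|^3)$ can be computed deterministically in polynomial time.*

*Proof.* Let $E(N)=\{e_1,\dots,e_t\}$ and choose a prime $m$ with $n^2|N|t<m\le2n^2|N|t$. For $\theta\in\mathbb Z_m$, set $g_\theta(e_i)=\theta^i$. Distinct root paths $P,P'$ have distinct edge sets. Thus, $g_\theta(P)-g_\theta(P')$ is a nonzero polynomial in $\theta$ of degree at most $t$, and it has at most $t$ zeros. A routing has at most $n^2|N|$ pairs of prefixes with a common last vertex. Hence, some $g_\theta$ separates it. By Lemma 3, the $m$ lifts $N_{g_\theta}$ form an exact representation. ∎

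Consequently, minimizing *any* function of the tree over $\mathcal P(N)$ reduces to polynomially many minimizations of the same function over displayed trees. This includes the PPS for alignments.

### 4.3. Reducing the number of lifts

If $k$ lifts all miss a tree, then $2k$ root paths witness this failure. We bound the number of possible witnesses.

**Proposition 2.** *Let $N$ be a binary network with $t$ edges, let $1\le k\le n$ and let*
$$m=\left\lceil8k^2n^2|N|\,(3kt/n)^{2n/k}\right\rceil.$$
*Choose $g_1,\dots,g_k:E(N)\to\mathbb Z_m$ independently and uniformly at random. Then $N_{g_1},\dots,N_{g_k}$ form an exact representation of $N$ with probability at least $1-2^{-k}$.*

*Proof.* For every vertex $v$, fix a root path $[v]$ ending in $v$. For every edge $e$ and every vertex $v$ reachable from its head, fix a path $[e,v]$ that starts with $e$ and ends in $v$.

The subtree of a routing $R$ of $\Gamma$ consists of a stem and $2n-2$ *segments*, one for each edge of $T_R$. Each of these corresponds to a path in $N$. Call $R$ *canonical* if its stem has the form $[v]$ and all its segments have the form $[e,v]$. In an arbitrary routing, replace the stem by the fixed root path with the same last vertex, and each segment by the fixed path with the same first edge and last vertex. The two segments leaving a branching vertex still start with different edges, so the shape is unchanged. Hence, every tree in $\mathcal P(N)$ has a canonical routing.

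**Claim:** There are at most $(2kn)^{2k}(3kt/n)^{2n}$ tuples $(R_{x_1},\dots,R_{x_{2k}})$, where $R$ ranges over the canonical routings and $x_1,\dots,x_{2k}$ over $\Gamma$.

Call a segment of $R_{x_i}$ *new* if it belongs to none of $R_{x_1},\dots,R_{x_{i-1}}$. Let $E_i\subseteq E(N)$ consist of the first edges of the new segments. Then $\sum_i|E_i|\le2n-2$.

The new segments form a final part of $R_{x_i}$. This part is determined by $E_i$ and $x_i$: the edges of $E_i$ occur in topological order, each segment ends in the tail of the next such edge, and the last segment ends in $x_i$. For $i=1$, the remaining part is the canonical stem. For $i>1$, it is a prefix of an earlier path and is determined by the index of that path.

There are at most $(2kn)^{2k}$ choices of taxa and indices. The number of choices of $(E_1,\dots,E_{2k})$ is at most $\sum_{i\le2n}\binom{2kt}{i}\le(3kt/n)^{2n}$. This proves the claim.

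Now suppose that some canonical routing is separated by no $g_j$. Then there are a tuple as in the claim and vertices $v_1,\dots,v_k$ such that, for every $j$, the paths $R_{x_{2j-1}}$ and $R_{x_{2j}}$ have distinct prefixes that end in $v_j$ and have equal $g_j$-values. For a fixed tuple and fixed vertices, this has probability at most $m^{-k}$. The total probability is therefore at most
$$(2kn)^{2k}(3kt/n)^{2n}|N|^km^{-k}\le2^{-k}.$$
Lemma 3 completes the proof. ∎

**Theorem 2.** *Every binary network $N$ has an exact representation by $n$ networks of size polynomial in $|N|$. Moreover, $\sigma(n,k)\le(k+1)^{18n/k}$ for $1\le k\le n$.*

*Proof.* The first statement is Proposition 2 for $k=n$. For $N\in\mathcal N$ we have $|N|\le4n-3$ and $t\le5n$, so each lift has size at most $128n^6(15k)^{2n/k}$. Put $X=(k+1)^{n/k}$. Bernoulli's inequality gives $X\ge n+1\ge4$. Since $15k\le(k+1)^4$, the size is at most $X^4X^6X^8=X^{18}$. ∎

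## 5. A matching lower bound for binary, tree-child phylogenetic networks

An arbitrary representation need not consist of lifts. For instance, it could offer several alternative routes for the same lineage. We show that such alternatives create trees that are not parentally displayed. As a result, every network of a representation must assign fixed vertices to certain root paths, just as a lift does.

### 5.1. Forbidden quartets force a bottleneck

Let $A,B,Z$ be pairwise disjoint sets of taxa. For $a\in A$, $b\in B$ and distinct $z,z'\in Z$, consider the trees
$$Q_1=(b,(z,(a,z'))),\qquad Q_2=(a,(z,(b,z'))),\qquad Q_3=((a,z),(b,z')).$$
We call them the *forbidden quartets* for $(A,B,Z)$. An embedding is *proper* if its shape is $(b,(a,S))$, where $a\in A$, $b\in B$ and $S$ is a tree on at least two taxa of $Z$. The *leg* of a taxon in an embedding is the path to that taxon from the last branching vertex above it, without this branching vertex.

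**Lemma 4.** *Let $G$ be a taxon graph that has a proper embedding and embeds no forbidden quartet. Then there is a vertex $s$ with the following properties.*

*(i) Every proper embedding, of shape $(b,(a,S))$ say, contains $s$, and its part starting in $s$ has shape $S$.*

*(ii) There are $a\in A$ and $b\in B$ such that $G$ embeds $(b,(a,S))$ for every tree $S$ on taxa of $Z$ that is embedded in $G[s]$.*

*Proof.* Let $U$ be the set of vertices from which $A\cup B$ is reachable, including $A\cup B$ itself. A directed path that starts outside $U$ stays outside $U$. For a proper embedding $F$, let $y(F)$ be the branching vertex that corresponds to the root of $S$.

**Claim 1:** $y(F)\notin U$ for every proper embedding $F$.

By deleting taxa, we may assume $S=(z,z')$ without changing $y=y(F)$. Suppose that a path leads from $y$ to $A\cup B$. Let $u$ be its last vertex in the part of $F$ starting in $y$. The edge by which the path leaves $u$ is not in $F$. Since out-degrees are at most two, $u$ is an internal vertex on the leg of $z$ or $z'$.

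Follow the path from $u$ to its next vertex in $V(F)\cup A\cup B$. By acyclicity and the choice of $u$, this vertex lies on the leg of $a$, lies on the leg of $b$, or is a taxon of $A\cup B$ outside $F$. Continuing along the leg if necessary, we get a path from $u$ to some $c\in A\cup B$. If $c\in A$, then replacing the leg of $a$ by this path embeds a quartet $Q_1$. If $c\in B$, then replacing the leg of $b$ embeds a quartet $Q_2$. This proves Claim 1.

Let $w(F)$ be the first vertex outside $U$ on the path in $F$ from the root to $y(F)$. It lies strictly below the vertex where the leg of $a$ branches off. Let $W$ be the set of the vertices $w(F)$ over all proper embeddings $F$.

**Claim 2:** There are no two vertex-disjoint paths from $W$ to $Z$.

Suppose that $P_1,P_2$ are such paths, where $P_i$ leads from $w_i=w(F_i)$ to $z_i$. Both avoid $U$. Let $u_i\in U$ be the parent of $w_i$ in $F_i$. The vertex $u_i$ has a child in $U$, so $w_i$ is its only child outside $U$. Hence, $u_1\ne u_2$. By acyclicity, we may assume that $u_1$ is not reachable from $u_2$.

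Replace the part of $F_1$ starting in $w_1$ by $P_1$. This gives an embedding $F$ of shape $(b,(a,z_1))$ whose vertices outside $P_1$ all lie in $U$. Choose a root path $P$ through $u_2$ to $A\cup B$. It lies entirely in $U$. Let $v$ be the last vertex of $F$ on the part of $P$ up to and including $u_2$. Following $P$ from $v$ to $u_2$, then the edge $(u_2,w_2)$ and then $P_2$, we attach $z_2$ to $F$ at $v$. As before, $v$ has out-degree one in $F$.

**Case 1:** $v$ lies on the leg of $b$. Then we have embedded a quartet $Q_3$.

**Case 2:** $v$ lies on the leg of $a$ or between the two branching vertices of $F$. Then we have embedded a quartet $Q_1$.

**Case 3:** $v$ lies on the leg of $z_1$. Then we have a proper embedding $F'$ with $y(F')=v\in U$, contradicting Claim 1.

**Case 4:** $v$ lies on the stem. Then $u_1$ is reachable from $v$, so $v\ne u_2$. Follow $P$ from $u_2$ to its next vertex in $V(F)\cup A\cup B$. This vertex is not on $P_1$, because it is in $U$. It is not on the path in $F$ from the root to $u_1$, because $u_1$ is not reachable from $u_2$. As in Claim 1, we obtain a path from $u_2$ to some $c\in A\cup B$ that meets $F$ at most in the leg of $c$. It avoids $P_2$, because it lies in $U$. Add this path, and delete the old leg of $a$ if $c\in A$ and the old leg of $b$ if $c\in B$. The resulting shape is $((c,z_2),(b,z_1))$ or $((c,z_2),(a,z_1))$, respectively. Both are quartets $Q_3$.

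This proves Claim 2. By Menger's theorem, a single vertex $s$ meets all paths from $W$ to $Z$. A proper embedding $F$ contains two such paths whose common part is the path from $w(F)$ to $y(F)$. Hence, $s$ lies on this common part. This proves (i) and shows that $s\notin U$.

For (ii), fix a proper embedding. The graph $G[s]$ avoids the legs of $a$ and $b$, which lie in $U$. By acyclicity, it also avoids the path above $s$. Thus, we may replace the part starting in $s$ by any embedding in $G[s]$. ∎

### 5.2. Layered networks and exact representations

For integers $D\ge2$, $r\ge1$ and $\ell\ge2$, we construct a network $H=H(D,r,\ell)$ with $r$ layers. Layer $i$ leads from a vertex $t_i$ to a vertex $t_{i+1}$, and $t_1$ is the root. A *cherry* is a tree vertex with two leaves as children.

1. Take a binary tree with root $t_i$ and $D$ terminal vertices $\beta_{i,1},\dots,\beta_{i,D}$.
2. For each $c$, give $\beta_{i,c}$ two children: a cherry with leaf set $B_{i,c}$ and a vertex $\alpha_{i,c}$. Give $\alpha_{i,c}$ a cherry with leaf set $A_{i,c}$ as one child.
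3. Add reticulation vertices $h_{i,2},\dots,h_{i,D}$. The parents of $h_{i,2}$ are $\alpha_{i,1}$ and $\alpha_{i,2}$. For $c\ge3$, the parents of $h_{i,c}$ are $\alpha_{i,c}$ and a new tree vertex, whose parent is $h_{i,c-1}$ and whose other child is a new leaf. The child of $h_{i,D}$ is $t_{i+1}$.

Finally, let $t_{r+1}$ be the root of a tree with $\ell$ leaves. Then $H\in\mathcal N$, and $H$ has $r(5D-2)+\ell$ taxa. Exactly one path from $t_i$ to $t_{i+1}$ passes through each $\beta_{i,c}$. Hence, the root paths ending in $t_{r+1}$ correspond to the *words* $w=c_1\dots c_r\in\{1,\dots,D\}^r$.

Write $H_i=H[t_i]$ and let $Z_i$ be its set of taxa. A taxon graph is *$i$-sound* if every tree on taxa of $Z_i$ that it embeds is parentally embedded in $H_i$. The graph may have further taxa.

**Lemma 5.** *For $1\le i\le r$ and $1\le c\le D$, the network $H_i$ parentally embeds no forbidden quartet for $(A_{i,c},B_{i,c},Z_{i+1})$. If it parentally embeds $(b,(a,S))$, where $a\in A_{i,c}$, $b\in B_{i,c}$ and $S$ has its taxa in $Z_{i+1}$, then $H_{i+1}$ parentally embeds $S$.*

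*Proof.* The taxa $a$ and $b$ each occur once in $\mathrm{MUL}(H_i)$, and their last common ancestor is the unique copy of $\beta_{i,c}$. In all the trees in question, the last common ancestor of $a$ and $b$ is the root. Hence, all selected leaves lie below this copy of $\beta_{i,c}$. There is only one path from $\beta_{i,c}$ to $t_{i+1}$. Therefore, the selected taxa of $Z_{i+1}$ form a pendant subtree inside a single copy of $\mathrm{MUL}(H_{i+1})$. Both statements follow. ∎

The last step of the next proof defeats each graph with its own pair of colliding words, an idea familiar from lower bounds for perfect hash families (cf. [6]).

**Proposition 3.** *Let $q\geq 1$, $D\ge2q$ and $\ell\ge4q$. Consider at most $q$ taxon graphs that are $1$-sound and have fewer than $(D-2q+2)^r$ vertices each. Then some tree in $\mathcal P(H)$ is embedded in none of them.*

*Proof.* Let $G$ be one of the graphs. We define a partial map $s$ from prefixes of words to $V(G)$ such that $G[s(c_1\dots c_i)]$ is $(i+1)$-sound whenever it is defined. The empty prefix is mapped to the root.

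Suppose that $v=s(c_1\dots c_{i-1})$ is defined. By Lemma 5, $G[v]$ embeds no forbidden quartet for $(A_{i,c_i},B_{i,c_i},Z_{i+1})$. If $G[v]$ has a proper embedding for this triple, let $s(c_1\dots c_i)$ be a vertex given by Lemma 4. Otherwise, leave $s$ undefined on this prefix and its extensions. Lemma 4(ii) and the second part of Lemma 5 give the required soundness.

For a word $w=c_1\dots c_r$, choose $a_i\in A_{i,c_i}$, $b_i\in B_{i,c_i}$ and distinct $z,z'\in Z_{r+1}$. Define
$$K_{r+1}=(z,z'),\qquad K_i=(b_i,(a_i,K_{i+1}))\quad(i=r,\dots,1).$$
We call $K_1$ a *$w$-caterpillar*.

**Claim 1:** If $F$ is an embedding of any $w$-caterpillar in $G$, then $s(w)$ is defined and lies in $F$, and the taxa below it in $F$ are exactly $z$ and $z'$.

Indeed, induction on $i$ with Lemma 4(i) shows that $s(c_1\dots c_i)$ is defined and lies in $F$, and that the part of $F$ starting there has shape $K_{i+1}$.

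Now let $w\ne w'$ be words that first differ in position $d$. Choose a $w$-caterpillar $K_1$ and a $w'$-caterpillar $K_1'$ that use the same taxa in the layers $1,\dots,d-1$, and for which $K_d$ and $K_d'$ have no common taxon. This is possible because every cherry has two leaves and $\ell\geq4$. Let $T(w,w')$ be obtained from $K_1$ by replacing $K_d$ with $(K_d,K_d')$.

The network $H$ parentally embeds $T(w,w')$. To see this, route the taxa of $K_1$ along the path of $w$, and those of $K_d'$ along the path of $w'$, for as long as possible. The two paths separate in the tree from step 1 of layer $d$.

**Claim 2:** If $G$ embeds $T(w,w')$, then $s(w)$ and $s(w')$ are defined and distinct.

An embedding of $T(w,w')$ contains embeddings of both caterpillars. By Claim 1, $s(w)$ lies above $z$ but not above $a_r$. Both taxa belong to $K_d$, so $s(w)$ lies below the top branching vertex of $K_d$. Likewise, $s(w')$ lies below the top branching vertex of $K_d'$. These two parts of the embedding are disjoint, which proves Claim 2.

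We treat the given graphs $G_1,G_2,\dots$ in turn. For each $G_j$, we choose a tree $T_j=T(w,w')$ that is not embedded in $G_j$ and shares no taxon with the earlier trees. In each position, the earlier words use at most $2(q-1)$ letters. Hence, at least $(D-2q+2)^r\ge2$ words avoid the used letters in every position.

The graph $G_j$ has fewer vertices than this, so its map $s$ cannot be defined and injective on all these words. Choose two of them, $w\neq w'$, for which one value of $s$ is undefined or both values coincide. Build $T(w,w')$ with four unused taxa of $Z_{r+1}$. By Claim 2, $G_j$ does not embed it.

The trees $T_j$ are parentally embedded in $H$ and have disjoint sets of taxa. Combining and extending their routings gives a tree in $\mathcal P(H)$ that restricts to every $T_j$. This tree is embedded in no $G_j$. ∎

Every network in an exact representation of $H$ is $1$-sound. The case $q=1$, $D=2$, $\ell=4$ shows that the unfolding of Section 3 can be optimal up to a constant factor.

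**Corollary 1.** *For every $r\ge1$, there is a level-1 network $H\in\mathcal N$ with $r$ reticulation vertices and $8r+4$ taxa such that $\mathrm{MUL}(H)$ has $O(2^r)$ vertices and every network $M$ with $\mathcal T(M)=\mathcal P(H)$ has at least $2^r$ vertices.*

### 5.3. Extending the lower bound to score representations

Parsimony scores do not depend on the position of the root. A score representation may therefore display its trees with other rootings, and its networks need not be sound. We handle this by joining two layered networks, since the root of a tree can lie in at most one of them.

**Proposition 4.** *If $r=\lfloor n/(66k)\rfloor\ge1$, then $\sigma^*(n,k)\ge(k+2)^r$.*

*Proof.* Take $H'=H(5k,r,8k)$ and $H''=H(5k,r,\ell)$ on disjoint sets of taxa $\Gamma'$ and $\Gamma''$. Let the root of $N$ have two children: a new leaf $o$, and a tree vertex whose children are the roots of $H'$ and $H''$. Then $N\in\mathcal N$. Since
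$$1+2r(25k-2)+16k\le66kr\le n,$$
we can choose $\ell\ge8k$ so that $N$ has exactly $n$ taxa. The trees in $\mathcal P(N)$ are the trees $(o,(T',T''))$ with $T'\in\mathcal P(H')$ and $T''\in\mathcal P(H'')$.

Suppose that $M_1,\dots,M_k$ form a score representation of $N$ and that each has size less than $(k+2)^r$. Fix $x'\in\Gamma'$ and $x''\in\Gamma''$, and consider the three triples
$$(A,B,Z)=(\{x''\},\{o\},\Gamma'),\qquad(\{o\},\{x''\},\Gamma'),\qquad(\{o\},\{x'\},\Gamma'').$$
By Lemma 2, every tree displayed by $M_j$ has an edge separating $Z$ from the other taxa. No edge of a forbidden quartet separates $\{z,z'\}$ from $\{a,b\}$. Hence, $M_j$ embeds no forbidden quartet. For each $j$ and each triple for which $M_j$ has a proper embedding, record the graph $M_j[s]$, where $s$ is given by Lemma 4.

We show that the recorded graphs are $1$-sound for $H'$ or $H''$, respectively. Let $Z=\Gamma'$, and let $M_j[s]$ embed a tree $S$ on $Y\subseteq\Gamma'$. By Lemma 4(ii), $M_j$ embeds $(a,S)$, where $a\notin\Gamma'$. By Lemma 2, this tree agrees as an unrooted tree with $(a,T'|_Y)$ for some $T'\in\mathcal P(H')$. The leaf $a$ marks the root of the remaining subtree, so $S=T'|_Y$. The argument for $\Gamma''$ is the same.

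We have recorded at most $2k$ graphs for each of $H'$ and $H''$. Apply Proposition 3 with $q=2k$ and $D=5k$, so that $D-2q+2=k+2$. It gives trees $T'\in\mathcal P(H')$ and $T''\in\mathcal P(H'')$ that are embedded in none of the respective graphs. By Lemma 2, some $M_j$ displays a rooting of the unrooted tree underlying $(o,(T',T''))$. The root lies in one of the three branches at the neighbor of $o$.

**Case 1:** It lies on the edge of $o$. Then $M_j$ embeds $(o,(x'',T'))$.

**Case 2:** It lies in the branch of $T''$. Then $M_j$ embeds $(x'',(o,T'))$.

**Case 3:** It lies in the branch of $T'$. Then $M_j$ embeds $(x',(o,T''))$.

These are proper embeddings for the first, second and third triple, respectively. By Lemma 4(i), the corresponding recorded graph embeds $T'$ or $T''$, a contradiction. ∎

We can now answer Problem 1 up to a constant factor in the exponent.

**Theorem 3.** *For all $n\ge3$ and $1\le k\le n$,*
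$$(k+1)^{n/(132k)}\le\sigma^*(n,k)\le\sigma(n,k)\le(k+1)^{18n/k}.$$
*In particular, for $k=k(n)$, each of $\sigma(n,k)$ and $\sigma^*(n,k)$ is bounded by a polynomial in $n$ if and only if $k=\Omega(n)$.*

*Proof.* The upper bound is Theorem 2. For $n\ge66k$, the lower bound follows from Proposition 4, since $\lfloor x\rfloor\ge x/2$ for $x\ge1$. For $n<66k$, it holds because every network has at least $n+1\ge k+1$ vertices.

If $k=\Omega(n)$, then the upper bound is polynomial. Conversely, a polynomial bound implies $(n/k)\log(k+1)=O(\log n)$. This first gives $k=\Omega(n/\log n)$. Hence, $\log(k+1)=\Omega(\log n)$, and therefore $k=\Omega(n)$. ∎

## 6. Conclusion and future research

We have determined the cost of expressing the parental model in the softwired model without knowledge of the data. One polynomial-size network suffices when every character may choose its own tree. When the characters of an alignment must share a tree, the worst-case size of a single network for a tree-child input is $2^{\Theta(n)}$, and $\Theta(n)$ networks are necessary and sufficient to reach polynomial size.

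Theorem 1 lets any exact method for the SPS on binary networks solve the PPS at arbitrary reticulation depth. In particular, applying the integer program of Schmidt and Raphael [14] to $N^{(p)}$ gives a polynomial-size formulation of the PPS. Frohn [7] asks whether that program can be extended to yield useful lower bounds for the PPS. Whether this formulation does so in practice remains to be tested. Our networks are in general not tree-child, and the SPS on general binary networks is hard to approximate [5], so the constructions do not by themselves give approximation algorithms.

Several questions remain. First, Proposition 2 is randomized, and we do not know a deterministic polynomial-time construction with $O(n)$ networks. Secondly, the alignments in Lemma 2 have $2n-3$ characters. It would be interesting to know how the size of a single representing network grows with the number of characters between one and this value. Finally, our lower bound concerns exact scores. It leaves open whether one network of polynomial size can reproduce the parental score of every alignment within a constant factor.
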